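# Stochastic gradient descent needs as many derivatives as weights to tolerate anisotropic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When gradient noise is isotropic and the learning rate is small, the steady state of stochastic gradient descent (SGD) concentrates on the global minima of a non-convex loss. For other noise it concentrates on the minimizers of an implicitly defined energy, and it has been unclear whether nearly isotropic noise gives a nearly optimal loss. We settle this question for the diffusion model of SGD. If the noise has condition number $\kappa$, the long-run excess loss is at most $\kappa-1$ times the total depth of the spurious minima, and this factor is sharp. With $d$ weights, the total depth is controlled by the first $d$ derivatives of the loss. With one derivative fewer, robustness fails completely. We construct a single $C^{d-1}$ loss on which isotropic noise finds the global minimum, while *every* anisotropic noise with $\kappa\le 2$ drives SGD to nearly the largest value of the loss.

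**Keywords:** stochastic gradient descent, gradient noise, steady state, global optimization, large deviations, persistence, Morse–Sard theorem

## 1 Introduction

We begin with a bound on how far gradient noise can move SGD from the global minimum. Let $f$ be a loss with non-degenerate critical points, and let $\mu_\varepsilon$ be the steady state of SGD at temperature $\varepsilon$. If all eigenvalues of the noise covariance lie within a factor $\kappa$ of each other, then

$$\limsup_{\varepsilon\to0}\ \mathbb E_{x\sim\mu_\varepsilon}\big[f(x)\big]-\min f\ \le\ (\kappa-1)\,P(f),$$

where $P(f)$ is the sum of the depths of the spurious local minima. The case $\kappa=1$ is classical. For $\kappa>1$, earlier work identifies the selected minimum through a variational problem and shows that it need not be global (Kushner, 1987; Azizian et al., 2024). To our knowledge, its loss had not been bounded in terms of the noise. The factor $\kappa-1$ cannot be improved, even when the covariance is constant.

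We then ask whether the smoothness assumptions of optimization theory make this bound uniform. They do if the loss has as many derivatives as it has weights: in dimension $d$ we prove $P(f)\le C_d\|f\|_{C^d}$.

Our main result is that no smaller number of derivatives is enough. There is one loss of class $C^{d-1}$ on which every anisotropic noise with $\kappa\le2$ makes SGD concentrate near the *maximum* value of the loss. The noise may be constant or depend on the weights, and it may be arbitrarily close to isotropic. Consequently, as $\kappa\downarrow1$, the worst excess loss over the unit ball of $C^r$ has order $\kappa-1$ if $r\ge d$ and order $1$ if $r<d$. For the usual class of losses with a bounded Hessian, SGD is robust to anisotropy in dimension two and in no higher dimension.

## 2 Background on the steady state of SGD

The weights lie on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and the loss $f$ is at least $C^1$. We write $\|f\|_{C^r}=\max_{|\alpha|\le r}\sup|\partial^\alpha f|$. A *Morse loss* is a $C^\infty$ function whose critical points are non-degenerate. Throughout, SGD means its standard diffusion model (Li et al., 2017),

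$$dX_t=-\nabla f(X_t)\,dt+\sqrt{2\varepsilon D(X_t)}\,dW_t. \tag{1}$$

The temperature $\varepsilon$ is proportional to the learning rate divided by the batch size. The noise covariance $D$ is a Lipschitz field of positive definite matrices. The process has a unique steady state $\mu_\varepsilon$.

**Definition 1 (Conditioning of the noise).** The noise is *$\kappa$-conditioned* if $I\preceq D(x)\preceq\kappa I$ for all $x$. The lower bound is a normalization, since a scalar can be absorbed in $\varepsilon$. The noise is *anisotropic* if there is no $x$ at which $D(x)$ is a multiple of $I$.

**Definition 2 (Excess loss).** We set $\operatorname{Ex}(f,D)=\limsup_{\varepsilon\to0}\int f\,d\mu_\varepsilon-\min f$.

For $D=I$ we have $\mu_\varepsilon\propto e^{-f/\varepsilon}$, so $\operatorname{Ex}(f,I)=0$. In general the steady state is governed by the *cost*

$$V(x,y)=\inf\ \frac14\int_0^T|\dot\varphi+\nabla f(\varphi)|_*^2\,dt. \tag{2}$$

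The infimum is over all $T$ and all paths $\varphi$ from $x$ to $y$, and $\langle u,v\rangle_*=u^\top D(\varphi)^{-1}v$. The next lemma collects standard facts. All proofs are in Appendix A.

**Lemma 3 (Properties of the cost).** Let $D$ be $\kappa$-conditioned.

(a) $V(x,y)$ is the infimum, over rectifiable curves from $x$ to $y$, of
$$\mathcal L(\varphi)=\frac12\int\big(|\nabla f|_*|\dot\varphi|_*+\langle\nabla f,\dot\varphi\rangle_*\big)\,dt.$$
In particular, following the gradient flow or a curve of critical points costs nothing.

(b) $V$ obeys the triangle inequality, and $V(x,y)\le\|\nabla f\|_\infty|x-y|$.

(c) Let $d_f(x,y)=\inf\int|\nabla f||\dot\varphi|\,dt$. Then $V_I/\kappa\le V\le V_I$, where $V_I(x,y)=\frac12\big(d_f(x,y)+f(y)-f(x)\big)$.

(d) If $\tilde f\to f$ in $C^1$, the cost of $\tilde f$ is at most $V+o(1)$, uniformly in $x$ and $y$.

We use three known results on small-noise diffusions.

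**Theorem 4 (Freidlin and Wentzell).** Let $\gamma>0$.

(i) Let $z$ be a critical point, $B'$ a ball around $z$, and $U$ a compact set on which $V(\cdot,z)\le v$. There is a $T$ such that, for small $\varepsilon$, $\mathbb P_x(X_T\in B')\ge e^{-(v+\gamma)/\varepsilon}$ for all $x\in U$.

(ii) Let $B$ be an open ball or box that is forward invariant under the gradient flow. Suppose that $f$ is smooth near $\bar B$ and that the flow attracts $\bar B$ to a non-degenerate minimum $z\in B$. Let $R=\min_{\partial B}V(z,\cdot)$. There is a ball $B'$ around $z$ such that, for small $\varepsilon$, the process started anywhere in $B'$ stays in $B$ until time $e^{(R-\gamma)/\varepsilon}$ with probability at least $1/2$.

(iii) Let $f$ be a Morse loss with local minima $x_1,\dots,x_m$. Let the *energy* $E_i$ be the minimum of $\sum_{j\to k}V(x_j,x_k)$ over spanning trees on the minima that are directed toward $x_i$. Then $\mu_\varepsilon(O)\to1$ for every neighborhood $O$ of $\{x_i:E_i=\min_kE_k\}$.

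Part (i) is the uniform large deviation lower bound, which holds for continuous drifts (Freidlin and Wentzell, 2012, Ch. 5, §3). Part (ii) is the lower bound on exit times (Dembo and Zeitouni, 1998, Theorem 5.7.11 and its proof). Part (iii) is in Freidlin and Wentzell (2012, Ch. 6, §4).

Our main example has infinitely many minima, so (iii) does not apply to it. We use the following substitute.

**Definition 5 (Well).** A *well* is an open ball or box $B$, centered at a non-degenerate minimum $z$, on which $f$ is smooth. We require that the gradient flow attracts $B$ to $z$ and preserves each shrunken copy $B^s=z+s(B-z)$, $0<s<1$. The *escape cost* of the well is $R=\min_{\partial B}V(z,\cdot)$.

**Lemma 6 (Wells accumulate mass).** Let $B$ be a well, and let $U$ be a compact set, disjoint from $B$, on which $V(\cdot,z)\le v$. For every $\gamma>0$ and all small $\varepsilon$,
$$\mu_\varepsilon(U)\le e^{(v-R+\gamma)/\varepsilon}\,\mu_\varepsilon(B).$$
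Moreover, there is an $s<1$ such that the same inequality, with the same $v$ and $R$, holds for every loss that equals $f$ on $B^s$ and is close enough to $f$ in $C^1$.

## 3 Total depth bounds the effect of anisotropy

Order the local minima of a Morse loss so that $f(x_1)\le\dots\le f(x_m)$, breaking ties arbitrarily.

**Definition 7 (Total depth).** For $j\ge2$, the *depth* $\ell_j$ is the infimum of $\max_\varphi f-f(x_j)$ over paths $\varphi$ from $x_j$ to $\{x_1,\dots,x_{j-1}\}$. The *total depth* is $P(f)=\sum_{j\ge2}\ell_j$.

In topological data analysis, $P(f)$ is called the total persistence in degree zero.

**Theorem 8 (The excess loss is linear in the anisotropy).** For every Morse loss and every $\kappa$-conditioned noise,
$$\operatorname{Ex}(f,D)\le(\kappa-1)P(f).$$
More precisely, with $\Delta_i=f(x_i)-\min f$,
$$\frac{\Delta_i-(\kappa-1)P(f)}{\kappa}\ \le\ E_i-\min_kE_k\ \le\ \Delta_i+\frac{\kappa-1}{\kappa}P(f). \tag{3}$$

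The bound involves neither the dimension nor a spectral gap. One might hope for a better factor when the covariance does not depend on the weights, but there is none.

**Proposition 9 (The factor is sharp for constant noise).** Let $D$ be any constant matrix with extreme eigenvalues $1$ and $\kappa>1$, and let $\delta>0$. There is a Morse loss with $P(f)\le1+\delta$ and $\operatorname{Ex}(f,D)\ge\kappa-1-\delta$. For any given $r$, it can be chosen with $\|f\|_{C^r}\le C_{d,r}\,\kappa$.

### 3.1 Smooth losses have bounded total depth

A loss with $r$ bounded derivatives can have about $w^{-d}$ minima of width $w$ and depth $w^r$. Its total depth is therefore unbounded when $r<d$. When $r=d$, every scale $w$ can contribute a constant, and summing over scales diverges. The next theorem shows that the scales cannot all contribute at once.

**Theorem 10 ($d$ derivatives control the total depth).** Every Morse loss on $\mathbb T^d$ satisfies $P(f)\le C_d\|f\|_{C^d}$.

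## 4 One loss defeats every anisotropic noise

A large total depth only makes Theorem 8 vacuous. We now show that SGD really does fail with $d-1$ derivatives.

**Theorem 11 (Anisotropic SGD can nearly maximize the loss).** Let $\kappa>1$ and $0<\tau<1$. There is a loss $f\in C^{d-1}(\mathbb T^d)$ with $\max f-\min f\ge1$ such that, for **every** $\kappa$-conditioned anisotropic noise $D$,
$$\mu_\varepsilon\big\{x:f(x)\ge\max f-\tau\big\}\to1\qquad\text{as }\varepsilon\to0.$$
For each such $D$ there are also Morse losses, arbitrarily close to $f$ in $C^{d-1}$, whose steady states concentrate on the same set.

The loss is chosen before the noise. It uses no knowledge of the eigenvectors of $D$, or of how close $D$ is to the identity. Among constant $\kappa$-conditioned covariances, SGD finds the global minimum of this loss if and only if the covariance is exactly isotropic.

### 4.1 A well that lifts SGD

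The construction is built from one element.

**Example 12 (Lifting well).** Let $D_0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ with $\lambda_1>\lambda_d$. Let $y_1,\dots,y_d$ be coordinates along its orthonormal eigenvectors $u_1,\dots,u_d$. Put $q=(\lambda_1+\lambda_d)/(2\lambda_1)$, so that $q<1$ and $q\lambda_1>\lambda_d$.

Take $F(y)=\sum_kF_k(y_k)$. Each $F_k$ is smooth, has a non-degenerate minimum $F_k(0)=0$, satisfies $tF_k'(t)>0$ for $0<|t|<1$, and is constant on $(-\infty,-1]$ and on $[1,\infty)$. The end values are
$$F_1(1)=q\lambda_1,\qquad F_k(\pm1)=\lambda_k\ \text{ in all other cases}.$$
The box $(-1,1)^d$ is a well. We call $u_d$ its *lower gate* and $u_1$ its *upper gate*. Both are critical points, and $F(u_1)>F(u_d)$.

We have $\nabla F=D_0\nabla S$ for $S=\sum_kF_k(y_k)/\lambda_k$. This is the detailed balance condition, under which the potential seen by SGD is $S$ rather than $F$ (see Chaudhari and Soatto, 2018). In terms of $S$, the upper gate is the lowest point on the boundary of the well.

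**Lemma 13 (The cheapest exit is the upper gate).** Suppose that $f=\text{const}+hF((x-z)/b)$ on the closure of the corresponding box $B$, where $h,b>0$. Suppose also that, on $\bar B$, $D(x)$ lies in the open set
$$\mathcal O(D_0)=\{D:\ q^{1/2}D_0\prec D\prec q^{-1/2}D_0\}.$$
Then the cost from any point of $\bar B$ to the upper gate is at most the escape cost of $B$.

SGD can thus enter at the lower gate and leave at a higher loss, paying no more than it must pay to leave at all. To prove Theorem 11, we take a staircase and repeatedly split each step into many small steps in series. This can be continued forever in $C^{d-1}$. Next to each step we leave room for a lifting well of the same rise, and we tune the wells at different scales to different matrices $D_0$. Every anisotropic noise then finds a chain of wells that carries it to the top, where a shallow minimum holds it.

### 4.2 The threshold

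For an integer $r\ge1$, let $\mathcal E_r(\kappa)$ be the supremum of $\operatorname{Ex}(f,D)$ over Morse losses with $\|f\|_{C^r}\le1$ and $\kappa$-conditioned noises. Recall that $\mathcal E_r(1)=0$.

**Corollary 14 (SGD is robust if and only if $r\ge d$).** There are constants $c,C>0$, depending only on $d$ and $r$, such that for all $1<\kappa\le2$,
$$c(\kappa-1)\le\mathcal E_r(\kappa)\le C(\kappa-1)\quad\text{if }r\ge d,\qquad\qquad c\le\mathcal E_r(\kappa)\le2\quad\text{if }r<d.$$
Both lower bounds hold with a constant covariance.

### 4.3 Practical implications

**Remark 15 (How much isotropic noise must be injected).** Stochastic gradient Langevin dynamics adds isotropic noise to mini-batch noise of covariance $\Sigma(x)$. In model (1) this gives $D=I+\delta\Sigma$, where $\delta$ is the ratio of the two temperatures. By Theorem 8, the excess loss at a fixed ratio is at most $\delta\sup_x\|\Sigma(x)\|\,P(f)$. For a given Morse loss, the learning rate therefore only needs to be a small multiple of the injected temperature. By Theorem 11, no fixed ratio $\delta>0$ is safe for all losses with a bounded Hessian once $d\ge3$.

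**Remark 16 (Shallow minima are not harmless).** Spurious minima are often dismissed when each one is shallow. The quantity in Theorem 8 is the sum of their depths. In Theorem 11, wells of very small depth act together to carry SGD across the whole range of the loss.

## 5 Related work

**Noise and global optimization.** Gibbs measures concentrate on global minima (Hwang, 1980), and this underlies annealing with injected isotropic noise (Gelfand and Mitter, 1991). Raginsky et al. (2017) give non-asymptotic guarantees in the presence of mini-batch noise. Their bounds contain an inverse spectral gap, so in the worst case they require that noise to be exponentially small in $1/\varepsilon$. Theorem 8 is asymptotic, but it allows a perturbation of fixed relative size.

**Long-run behavior of SGD.** Kushner (1987) applied Freidlin–Wentzell theory to stochastic approximation, and Hu et al. (2019) studied the resulting potential for SGD. The closest work is Azizian et al. (2024). They prove a description like Theorem 4(iii) for discrete-time SGD, compute the energies in isotropic cases, and show that the minimum of least energy need not be global. Zhu et al. (2019) and Ibayashi and Imaizumi (2021) study escape from a single minimum under anisotropic noise. The latter compare it with an isotropic model in terms of the condition number. Our comparison of spanning trees is related to entrywise perturbation bounds for finite Markov chains (O'Cinneide, 1993).

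**Transport by unequal temperatures.** That non-uniform noise can reorder minima and drive transport is due to Landauer (1975) and Büttiker (1987). Filliger and Reimann (2007) obtain a current from two constant temperatures on different axes. Example 12 is a device of this kind. Chaining cheapest exits is the idea behind the step-by-step evolution of Ellison (2000).

**Geometry of critical points.** The threshold $r=d$ is that of the Morse–Sard theorem (Morse, 1939). Our repeated splitting adapts the construction, by Whitney (1935), of a function that is not constant on a connected set of critical points. Total persistence was studied by Cohen-Steiner et al. (2010). Counting deep minima by polynomial approximation, as in Lemma A1, follows Yomdin (1985) and Buhovsky et al. (2022), whose estimates bound $P(f)$ when there are more than $d$ derivatives. For $d=2$, Theorem 10 goes back to Kronrod (1950). We do not know a reference for exactly $d$ derivatives when $d\ge3$.

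## 6 Discussion

For losses with fewer derivatives than weights, the Gibbs distribution is not a stable approximation to the low-temperature steady state of SGD. Guarantees under anisotropic noise need information beyond a smoothness constant, and the total depth supplies it.

Our results concern the diffusion model on a compact domain in the limit $\varepsilon\to0$. We do not estimate how small $\varepsilon$ must be, or how $C_d$ grows. Theorem 11 is a worst-case construction, and it does not say that the losses of practical networks contain such staircases. Estimating the total depth of those losses is a natural next step.

## Appendix A Proofs

We fix a smooth even function $\chi$ with $\chi(0)=0$, $\chi''(0)>0$, $\chi'>0$ on $(0,1)$, and $\chi=1$ on $[1,\infty)$.

We also use the relative form of the density of Morse functions. If a smooth function has only non-degenerate critical points near a compact set, then it is a $C^\infty$ limit of Morse functions that equal it on that set.

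### A.1 Lemma 3

The integrand in (2) equals the integrand of $\mathcal L$ plus $\frac14(|\dot\varphi|_*-|\nabla f|_*)^2$, and $\mathcal L$ does not depend on the parametrization. If a curve is run at speed $|\dot\varphi|_*=|\nabla f|_*+\gamma$, the extra term integrates to at most $\gamma/4$ times its length. This proves (a).

Part (b) follows by concatenating curves, and by using a straight segment together with $|\cdot|_*\le|\cdot|$. For (c), insert $|\cdot|^2/\kappa\le|\cdot|_*^2\le|\cdot|^2$ in (2), and apply (a) with $D=I$.

For (d), fix nearly optimal curves between the points of a fine finite net. On each curve, $\mathcal L$ changes by at most its length times $\|\nabla\tilde f-\nabla f\|_\infty$. Part (b) extends the bound from the net to all pairs. ∎

### A.2 Lemma 6

By Lemma 3(b), there is an $s'<1$ such that the escape cost of $B^{s'}$ is at least $R-\gamma/5$. Take $s\in(s',1)$. The escape cost of $B^{s'}$ depends only on the loss in its closure, so it is the same for the perturbed losses in the statement. By Lemma 3(d), their cost from $U$ to $z$ is at most $v+\gamma/5$.

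Theorem 4(ii) gives a ball $B'\subset B^{s'}$ from which the process stays in $B$ until time $t_\varepsilon=e^{(R-2\gamma/5)/\varepsilon}$ with probability at least $1/2$. Theorem 4(i) gives a $T$ with $\mathbb P_x(X_T\in B')\ge e^{-(v+2\gamma/5)/\varepsilon}$ on $U$.

Run the stationary process. For each integer $0\le k\le t_\varepsilon/T$, consider the event
$$X_{-(k+1)T}\in U,\qquad X_{-kT}\in B',\qquad X_t\in B\ \text{ for }-kT\le t\le0.$$
These events are disjoint because $U\cap B=\emptyset$, and each implies $X_0\in B$. The Markov property gives
$$\mu_\varepsilon(B)\ \ge\ \frac{t_\varepsilon}{T}\cdot\mu_\varepsilon(U)\cdot e^{-(v+2\gamma/5)/\varepsilon}\cdot\frac12 .$$
Since $2T\le e^{\gamma/(5\varepsilon)}$ for small $\varepsilon$, the claim follows. ∎

### A.3 Theorem 8

Write $f_j=f(x_j)$ and define the symmetric weights $c_{jk}=\frac12\big(d_f(x_j,x_k)+f_j+f_k\big)$. Then $V_I(x_j,x_k)=c_{jk}-f_j$. Let $M$ be the weight of a minimum spanning tree for $c$. In a tree directed toward $x_i$, every other minimum has exactly one outgoing edge. So for $D=I$ the energy of $x_i$ is
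$$M-\sum_{j\ne i}f_j=w+\Delta_i,\qquad\text{where } w=M-\sum_{j\ge2}f_j .$$
By Lemma 3(c), $(w+\Delta_i)/\kappa\le E_i\le w+\Delta_i$. In particular $w/\kappa\le\min_kE_k\le w$. Subtracting gives (3) with $w$ in place of $P(f)$. It remains to prove $w\le P(f)$.

Note that $d_f(y,z)\ge|f(y)-f(z)|$, with equality along orbits of the gradient flow. We claim that the closed sets
$$A_j=\{y:d_f(y,x_j)=f(y)-f_j\}$$
cover the torus. Given $y$, let $z$ minimize $f$ on the compact set $\{z:d_f(y,z)=f(y)-f(z)\}$, which contains $y$. If $z$ were not a local minimum, we could descend from it along the gradient flow or along an orbit in its unstable manifold. That would give a lower point of the same set. So $z$ is a local minimum, and the claim follows.

If $y\in A_j\cap A_k$, the triangle inequality gives $c_{jk}\le f(y)$.

Let $G_t$ be the graph on the minima whose edges are the pairs with $c_{jk}<t$. Suppose that $f_j+\ell_j<t$. Then a path in $\{f<t\}$ joins $x_j\in A_j$ to some $x_i\in A_i$ with $i<j$. The path is connected and is covered by the closed sets $A_k$, so $x_j$ and $x_i$ are connected in $G_t$. Hence $G_t$ has at most $1+\#\{j\ge2:f_j+\ell_j\ge t\}$ components.

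The number of edges of weight at least $t$ in a minimum spanning tree is the number of components of $G_t$ minus one. So, after sorting, its $m-1$ edge weights are termwise at most the $m-1$ numbers $f_j+\ell_j$. This gives $w\le P(f)$ and proves (3).

By (3), every minimum of least energy has $\Delta_i\le(\kappa-1)P(f)$. Theorem 4(iii) completes the proof. ∎

### A.4 Theorem 10

We regard $f$ as a periodic function on $\mathbb R^d$ and place its minima in $[0,1)^d$. For a dyadic subcube $Q$ of side $s$, let $3Q$ be the closed concentric cube of side $3s$. If $\|f\|_{C^k}\le1$, the Taylor polynomial $p$ of degree $k-1$ at the center of $Q$ satisfies
$$|f-p|\le As^k,\qquad|\nabla f-\nabla p|\le As^{k-1}\qquad\text{on }3Q, \tag{4}$$
for a constant $A=A(d,k)\ge1$.

**Lemma A1 (A cube has few deep minima).** If $\|f\|_{C^k}\le1$, then at most $N(d,k)$ indices $j\ge2$ have $x_j\in Q$ and $\ell_j>2As^k$.

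*Proof.* For each such $j$, let $C_j$ be the component of $\{y\in\bar Q:p(y)\le p(x_j)\}$ that contains $x_j$. It is semialgebraic, hence path connected, and $f\le f_j+2As^k$ on it. If $C_i$ met $C_j$ with $i<j$, we would get $\ell_j\le2As^k$. So the sets $C_j$ are disjoint.

Let $Y$ be the set of local minimizers of $p|_{\bar Q}$. It belongs to a fixed semialgebraic family, so it has at most $N(d,k)$ components. A function takes only countably many values at its local minimizers, so $p$ is constant on each component of $Y$. A minimizer of $p$ on $C_j$ belongs to $Y$, and its whole component in $Y$ lies in $C_j$. ∎

We now take $k=d$ and normalize $\|f\|_{C^d}=1$. The constants $c$ and $C$ depend only on $d$. Call $Q$ *flat* if $|\nabla f|\le5As^{d-1}$ on $3Q$. Call it *steep* if it is not flat and contains a local minimum.

**Step 1: the volumes of the steep cubes sum to at most $C$.** If $Q$ is steep, (4) gives $\max_{3Q}|\nabla p|>4As^{d-1}$. By the equivalence of norms on polynomials of bounded degree, $|\nabla p|$ exceeds half of this maximum on a cube of side $cs$ inside $3Q$. By (4), $f$ has no critical point in that cube. Let $Q^\circ$ be the concentric cube of half its side.

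On $Q^\circ$, the distance to the critical set of $f$ is between $cs/4$ and $2\sqrt d\,s$. A given point therefore lies in $Q^\circ$ for boundedly many scales $s$, and for boundedly many cubes $Q$ at each scale. All the $Q^\circ$ lie in $[-1,2]^d$, so
$$\sum_{Q\text{ steep}}|Q|\le C\sum_{Q\text{ steep}}|Q^\circ|\le C. \tag{5}$$

**Step 2: assigning a cube to each minimum.** Let $A_1=30A\sqrt d$. If $Q$ is flat, the oscillation of $f$ on $3Q$ is at most $A_1|Q|/2$. For $j\ge2$, let $Q_j$ be the largest dyadic cube containing $x_j$ with $A_1|Q_j|<\ell_j$. It is not the unit cube, because $\ell_j\le2$. Hence $\ell_j\le2^dA_1|Q_j|$.

By Lemma A1, each cube equals $Q_j$ for at most $N(d,d)$ indices. So by (5), the depths with $Q_j$ steep sum to at most $C$.

If $Q_j$ is flat, let $Q_j^*\supseteq Q_j$ be the largest dyadic cube such that all dyadic cubes from $Q_j$ up to $Q_j^*$ are flat. Then $Q_j^*$ is the unit cube or a child of a steep cube. By (5), the distinct cubes $Q_j^*$ have total volume at most $C$. It therefore suffices to fix one of them, $Q^*$, and prove
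$$\sum_{j:\,Q_j^*=Q^*}\ell_j\le C|Q^*|. \tag{6}$$

**Step 3: proof of (6).** Let $j$ occur in (6), and let $y\in\bar Q^*\setminus3Q_j$. Take the smallest dyadic ancestor $Q$ of $Q_j$ with $y\in3Q$. It is flat, and its side is at most $2|y-x_j|$. Thus
$$|\nabla f(y)|\le C|y-x_j|^{d-1}. \tag{7}$$

Let $I_j=(f_j+\ell_j/2,\ f_j+\ell_j)$. For a regular value $t\in I_j$, let $\Omega_j(t)$ be the component of $\{f<t\}$ in $\mathbb R^d$ that contains $x_j$. It contains $3Q_j$. By the definition of depth, these components are distinct for distinct $j$ with $t\in I_j$. Their boundaries are then disjoint hypersurfaces in $\{f=t\}$.

For each $t$, at most one of these components fills more than half of $Q^*$. Consider any other one. The segments from $x_j$ to $Q^*\setminus\Omega_j(t)$ span a solid angle of at least $c$, and each of them crosses $\partial\Omega_j(t)\cap Q^*$. Radial projection from $x_j$ and (7) give
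$$c\le\int_{\partial\Omega_j(t)\cap Q^*}\frac{d\sigma(y)}{|y-x_j|^{d-1}}\le C\int_{\partial\Omega_j(t)\cap Q^*}\frac{d\sigma}{|\nabla f|},$$
where $\sigma$ is surface measure. Counting only the indices in (6), we obtain
$$\#\{j:t\in I_j\}\le1+C\int_{\{f=t\}\cap Q^*}\frac{d\sigma}{|\nabla f|}.$$

All the intervals $I_j$ lie in one interval of length $C|Q^*|$, since $Q^*$ is flat and $\ell_j\le C|Q^*|$. Integrate over that interval. The left side gives $\sum_j\ell_j/2$, and by the coarea formula the right side gives at most $C|Q^*|$. This proves (6). ∎

### A.5 Proposition 9

Let $\kappa=\lambda_1\ge\dots\ge\lambda_d=1$ be the eigenvalues of $D$, with eigenvectors $u_k$. Fix $1<a<\kappa$, two distant points $z_1,z_2$, and a small $b=b(d)$. Let $y$ be the coordinates of $(x-z_2)/b$ in the eigenbasis. Let $\zeta$ be smooth and even, equal to $1$ on $[0,1]$, non-increasing on $[1,2]$, and zero beyond. Define
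$$g(x)=-a\Big(1-\chi\big(|x-z_1|/b\big)\Big)+\Big(\sum_k\lambda_k\chi(y_k)-1\Big)\prod_k\zeta(y_k).$$
The two terms have disjoint supports, and $\|g\|_{C^r}\le C_{d,r}\kappa$.

**Excess loss.** The box $B=\{|y_k|<1\text{ for all }k\}$ is a well. On it, $\nabla g=D\nabla S$ with $S=\sum_k\chi(y_k)$. By Cauchy–Schwarz, $\mathcal L(\varphi)\ge\int\langle\nabla g,\dot\varphi\rangle_*\,dt$, which is the increase of $S$. So the escape cost is at least $1$.

Let $U$ be the closed ball of radius $b$ around $z_1$. From $U$ we can descend to $z_1$ and then climb along $u_1$ at cost $a/\kappa$. We can then follow critical points to $y=2u_d$ and on to $y=u_d$, and descend to $z_2$. Since $a/\kappa<1$, Lemma 6 gives $\mu_\varepsilon(U)\to0$. This remains true for Morse losses $f$ that equal $g$ on $B^s$ and are close to $g$ in $C^\infty$. Put $\vartheta=\|f-g\|_\infty$. Since $g\ge-1$ outside $U$,
$$\operatorname{Ex}(f,D)\ge a-1-2\vartheta.$$

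**Total depth.** Every point has a path to $z_1$ or $z_2$ along which $g$ does not increase. Inside $B$, move straight to $z_2$. Elsewhere in the support of the second term, increase one coordinate with $|y_k|\ge1$ until $|y_k|=2$. From the plateau, or from $U$, go to $z_1$.

Along such a path, $f$ rises by at most $2\vartheta$ above its initial value. So if two minima of $f$ lead to the same $z_i$, the later one has depth at most $2\vartheta$. For small $\vartheta$ the global minimum leads to $z_1$. Hence at most one depth exceeds $2\vartheta$. That depth is at most $1+2\vartheta$, because $g(z_2)=-1$ and $z_2$ is joined to $z_1$ in $\{g\le0\}$.

Lemma A1 with $k=d+1$ gives $\#\{j:\ell_j>t\}\le Ct^{-d/(d+1)}$ for $t\le1$, uniformly for $f$ near $g$. Integrating over $0<t<2\vartheta$ shows that the remaining depths sum to $O(\vartheta^{1/(d+1)})$. Take $a$ close to $\kappa$, and then $f$ close to $g$. ∎

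### A.6 Lemma 13

First suppose that $D=D_0$. As in A.5, a path in $\bar B$ costs at least the increase of $hS$ along it, with equality for the segment from $z$ to the upper gate. That segment costs $hq$. A path from $z$ to any face other than the *upper face* $\{y_1=1\}$ costs at least $h$.

If $D(x)\in\mathcal O(D_0)$ on $\bar B$, the integrand in (2) changes by a factor between $q^{1/2}$ and $q^{-1/2}$. Reaching the upper face then costs at most $hq^{1/2}$, and reaching any other face within $\bar B$ costs at least $hq^{1/2}$. So the escape cost is attained on the upper face.

The gradient flow preserves the upper face and attracts its relative interior to the upper gate. It also attracts $B$ to $z$. Since $V$ is continuous, the cost from the whole face to the gate is zero, and so is the cost from $\bar B$ to $z$. The triangle inequality gives the claim. ∎

### A.7 Theorem 11

Fix a smooth non-decreasing function $\theta$ that equals $0$ on $(-\infty,-\frac12]$ and $1$ on $[\frac12,\infty)$. A *step* of a function is a closed ball, with center $c$ and radius $w$, on which the function equals
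$$a+\alpha\,\theta\big((x-c)\cdot e/w\big),$$
where $e$ is a signed coordinate vector. Its *rise* is $\alpha$, its *foot* is $c-we$, and its *head* is $c+we$. A *flat path* is a piecewise smooth curve of critical points. In this proof, $x^1$ denotes the first coordinate of $x$.

We will prescribe smooth functions near finitely many closed sets, in such a way that the prescriptions agree near the intersections. A partition of unity then gives one smooth function that agrees with each of them near its set.

**Step 1: splitting a step.** We construct an integer $K$, a radius $\rho<1$ with $K\rho^{d-1}\ge4$, and a smooth function $G:\mathbb R^d\to[0,1]$ with the following properties.

- $G=\theta(x^1)$ outside a compact subset of the open unit ball.
- Inside that ball, $G$ has $K$ *substeps* of rise $1/K$ and one *spare step* of rise $1$. They are disjoint and have radius $\rho$.
- Flat paths join $-e_1$ to the foot of the first substep, the head of each substep to the next foot, and the last head to $e_1$. Flat paths also join $-e_1$ and $e_1$ to the foot and the head of the spare step, respectively. All these paths lie in the closed unit ball and avoid the interiors of the $K+1$ steps.

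Take a grid of $k^d$ points in the cube $[-\frac1{4\sqrt d},\frac1{4\sqrt d}]^d$, and a path along grid edges that visits each point once, layer by layer in increasing $x^1$. It has $K=k^d-1$ edges. Center a ball at the midpoint of each edge, with radius $\rho$ equal to a quarter of the grid spacing. These balls are disjoint, and each meets the path in a diameter. The product $K\rho^{d-1}$ grows linearly in $k$, so it is at least $4$ for a suitable $k=k(d)$.

Extend the path to a simple arc from $-e_1$ to $e_1$, without meeting the balls again. Draw a second arc between these two points that passes around the cube and is otherwise disjoint from the first. Let it cross one more ball of radius $\rho$ along a diameter, in the direction $e_1$.

Prescribe $\theta(x^1)$ near the complement of the open unit ball, the required step near each small ball, and the matching constant near each remaining piece of arc. The prescriptions agree where the pieces meet, because $\theta$ is constant near $\pm1$. This defines $G$.

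**Step 2: replacing a step by a lifting well.** Let $D_0$ be a positive definite matrix that is not a multiple of $I$, and let $e$ be a signed coordinate vector. With $F$ from Example 12 and $b=1/(2\sqrt d)$, put
$$\hat F(x)=\frac{F(x/b)-\lambda_d}{q\lambda_1-\lambda_d}.$$
Its well is a box inside the unit ball. The rays that leave the lower and upper gates along $u_d$ and $u_1$ consist of critical points of $\hat F$, with values $0$ and $1$.

Choose two disjoint arcs between the box and the unit sphere. The first joins $-e$ to the lower gate, and the second joins the upper gate to $e$. Near the box, let them follow the two rays. Such arcs exist because $d\ge2$. Let $L^0$ be a smooth function equal to $\theta(x\cdot e)$ near the complement of the open unit ball, to $0$ near the first arc, and to $1$ near the second.

Let $\zeta$ be a cutoff that equals $1$ on the box, and whose support lies in the open unit ball and meets the arcs only along the rays. Define
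$$L_{D_0,e}=\zeta\hat F+(1-\zeta)L^0 .$$
This function equals $\hat F$ on the box and $\theta(x\cdot e)$ outside a compact subset of the open unit ball. Both arcs are flat paths for it.

The open sets $\mathcal O(D_0)$ cover the positive definite matrices that are not multiples of $I$. Choose a countable subcover $\mathcal O(D_1),\mathcal O(D_2),\dots$, and put
$$M_i=\max_e\big\|L_{D_i,e}-\theta(x\cdot e)\big\|_{C^{d-1}}.$$
Assign a *type* $i(n)$ to some of the integers $n\ge0$, so that $M_{i(n)}\le2^n$ and every $i$ occurs infinitely often. This is possible because we may skip as many integers as we like.

**Step 3: the loss.** Let $J$ be an integer to be fixed below, and let $w_0=1/(4J)$. Start from the staircase
$$g(x)=\frac1J\sum_{j=1}^J\theta\Big(\frac{x^1}{w_0}-(2j-1)\Big)\quad\text{for }0\le x^1\le\tfrac34,\qquad g(x)=1-\theta(8x^1-7)\quad\text{for }\tfrac34\le x^1\le1.$$
It has $J$ steps of radius $w_0$ and rise $1/J$, placed end to end on the first coordinate axis. These are the steps of level $0$. On the top plateau, subtract $\frac\tau2\big(1-\chi(16|x-z_*|)\big)$, where $z_*=\frac58e_1$. This creates a well $B_*$, the ball of radius $1/16$ around $z_*$.

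For $n=0,1,2,\dots$, treat each step of level $n$ as follows.

1. Replace it by $a+\alpha\,G\big(O(x-c)/w\big)$, where $O$ is a signed permutation with $Oe=e_1$. The $K$ substeps become steps of level $n+1$.
2. If $n$ has a type, replace the spare step by a copy of $L_{D_{i(n)},e}$. This copy is translated and rescaled, but not rotated.

Steps of level $n$ have rise $\alpha_n=K^{-n}/J$ and radius $w_n=\rho^nw_0$, and their interiors are disjoint. For $1\le r\le d-1$, the changes made at level $n$ therefore have $C^r$ norm at most
$$C_d\,2^n\alpha_nw_n^{-r}\ \le\ C_d'\,J^{r-1}2^{-n}.$$
So the construction converges in $C^{d-1}$ to a loss $f$. Taking $r=1$ shows that $\|\nabla f\|_\infty\le\Lambda$, where $\Lambda$ depends only on $d$.

Wells and flat paths are never altered after they are created. Neither are the hyperplanes $\{x^1=2jw_0\}$, $0\le j\le J$, which consist of critical points.

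Splitting keeps the values in $[0,1]$. The lifting wells lie in disjoint spare steps, and each changes the values by at most $2^n\alpha_n\le1/J$. Thus $\min f\le0$ and $1\le\max f\le1+1/J$. We now fix $J\ge\max(2,\Lambda\kappa)/\tau$. Then $f\ge\max f-\tau$ on $B_*$, and
$$v:=\Lambda w_0\le\frac{\tau}{4\kappa}.$$

**Step 4: every anisotropic noise finds a chain of wells.** Fix a $\kappa$-conditioned anisotropic $D$. Call a step of level $n$ *good* if $n$ has a type and $D(x)\in\mathcal O(D_{i(n)})$ throughout the step.

Any infinite nested sequence of steps, one from each level, shrinks to a point $x_\infty$. The matrix $D(x_\infty)$ lies in some $\mathcal O(D_i)$, the type $i$ occurs infinitely often, and $D$ is continuous. So the sequence contains a good step.

Start from the steps of level $0$, and keep replacing each step that is not good by its substeps. By König's lemma this process stops. It leaves a finite ordered list of good steps, in which a flat path joins each head to the next foot.

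Let $B_1,\dots,B_N$ be the lifting wells in their spare steps, and let $B_{N+1}=B_*$. Denote the centers by $z_i$ and the escape costs by $R_i$. For $i<N$, a flat path joins the upper gate of $B_i$ to the lower gate of $B_{i+1}$. A flat path also joins the upper gate of $B_N$ to $\partial B_*$. By Lemma 13,
$$V(x,z_{i+1})\le R_i\qquad\text{for }x\in\bar B_i,\ i\le N. \tag{8}$$
Lemma 3(b) gives $R_i\le v$ for $i\le N$. Lemma 3(c) gives $R_{N+1}\ge\tau/(2\kappa)$.

We also claim that
$$\min_{i\le N+1}V(x,z_i)\le v\qquad\text{for every }x\in\mathbb T^d. \tag{9}$$
There are three cases.

- If $0\le x^1\le\frac12$, move to the nearest hyperplane $\{x^1=2jw_0\}$, at cost at most $v$. Move within it to the first coordinate axis. Then follow flat paths to the next well in the list and descend, at no cost.
- If $\frac12\le x^1\le\frac34$, then $V(x,z_*)=0$.
- If $\frac34\le x^1\le1$, increase $x^1$ to $1\equiv0$ at no cost, and continue as in the first case.

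**Step 5: the mass collects at the top.** Let $\gamma>0$. By (8) and Lemma 6,
$$\mu_\varepsilon(B_i)\le e^{(R_i-R_{i+1}+\gamma)/\varepsilon}\mu_\varepsilon(B_{i+1}).$$
These inequalities telescope to
$$\mu_\varepsilon(B_i)\le e^{(R_i-R_{N+1}+N\gamma)/\varepsilon}\qquad\text{for }i\le N+1.$$
By (9), the compact sets $U_i=\{x\notin\bigcup_kB_k:V(x,z_i)\le v\}$ cover the complement of the wells. One more application of Lemma 6 gives
$$\mu_\varepsilon(U_i)\le e^{(v-R_i+\gamma)/\varepsilon}\mu_\varepsilon(B_i)\le e^{(v-R_{N+1}+(N+1)\gamma)/\varepsilon}.$$
Choose $\gamma$ with $(N+1)\gamma\le\tau/(8\kappa)$. Then, for small $\varepsilon$,
$$\mu_\varepsilon(\mathbb T^d\setminus B_*)\le(2N+1)\,e^{-\tau/(8\kappa\varepsilon)}\to0.$$

Finally, this argument used Lemma 6 only finitely many times. It therefore applies to every loss that is close enough to $f$ in $C^1$ and equals $f$ on suitable shrunken copies of $B_1,\dots,B_{N+1}$. Stopping the construction at a late level gives a smooth loss of this kind that is close to $f$ in $C^{d-1}$. A further small perturbation, away from those copies, makes it Morse. ∎

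### A.8 Corollary 14

Dividing $f$ by a constant $C>0$ has the same effect on the steady state as multiplying $\varepsilon$ by $C$. Hence $\operatorname{Ex}(f/C,D)=\operatorname{Ex}(f,D)/C$.

For $r\ge d$, the upper bound follows from Theorems 8 and 10. The lower bound follows from Proposition 9 with $\delta=(\kappa-1)/2$.

For $r<d$, the upper bound holds because $|f|\le1$. For the lower bound, take the loss $f$ of Theorem 11 with condition number $2$ and $\tau=1/2$. It depends only on $d$. For any $1<\kappa\le2$, the constant noise $D=\operatorname{diag}(\kappa,1,\dots,1)$ is anisotropic and $2$-conditioned. So there is a Morse loss with $C^r$ norm at most $\|f\|_{C^{d-1}}+1$ and excess loss at least $1/4$ under $D$. Dividing it by this bound on its norm completes the proof. ∎
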